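# Control and Topology Co-Design from Noisy Data with a Tight, Margin-Dependent Bound on the Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the joint design of static distributed controllers and communication topologies for networks of linear subsystems known only through noisy data. Welikala, Song, Lin and Antsaklis gave sufficient linear matrix inequality (LMI) conditions for this task, with an $\ell_1$ penalty and no bound on the number of links. Under their data assumptions, we solve one LMI problem and round its solution. The resulting network is dissipative for every model consistent with the data. Its link cost is at most $C\varepsilon^{-2}$ times that of any competing design whose certificate has the same form and tolerates both doubled model uncertainty and gain errors of a given norm $r$. Here $\varepsilon$ is $r$ divided by the size of the competitor's gain, and $C$ is a large absolute constant. In particular, the factor does not depend on the network size. We prove that a factor $c\,\varepsilon^{-2}$, for an absolute $c>0$, is NP-hard to achieve for every small fixed $\varepsilon$, even for known scalar subsystems. We also show that the earlier data-driven LMI admits no links when the data leave any uncertainty. Finally, for $N$ subsystems, a pure $\ell_1$ objective can select $N^2/4$ links where our design uses $O(N)$.

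*Index Terms:* Data-driven control, topology design, dissipativity, approximation algorithms.

## I. Introduction

Microgrids, vehicle platoons and other networked systems are controlled over communication links that must be installed and maintained. A designer wants a closed loop that meets a robustness specification with few links, and often has measurements in place of models. How close to the cheapest admissible topology can an efficient design come?

Most sparse control methods use $\ell_1$ or reweighted penalties [2], [3]; see [4] for a recent survey. Another approach first designs a dense controller and then sparsifies it. Siami and Motee [5] do this for consensus networks, and Bahavarnia and Mousavi [6] sparsify within a region of gains that preserve an $H_\infty$ bound. We use this idea of spending a tolerance to gain errors on sparsity. By itself, it does not compare the result with the cheapest topology, because the dense controller may be far from every sparse one.

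For a single unknown system, the matrix S-lemma [7] and Petersen's lemma [8] turn noisy data into exact LMI conditions. For networks, sufficient conditions built from the data of each subsystem appear in [9], [10]. Eising and Cortés [11] seek the sparsest stabilizing gain from data by a reweighted iteration, whose convergence they leave open.

The closest work is that of Welikala, Song, Lin and Antsaklis [1]. They first make each subsystem dissipative by local feedback, and then co-design the distributed gains and the topology through an LMI with an $\ell_1$ objective. Their principal result is the data-driven co-design [1, Prop. 8], whose model-based form is [1, Prop. 4]. It states that any solution of the LMI gives a dissipative network. It does not say when a solution exists or how many links it uses.

We strengthen this result in both respects. To our knowledge, no earlier efficient co-design under dissipativity constraints has a cost guarantee relative to the best design that is independent of the network size. Trade-offs between sparsity and accuracy are known for vector regression [12], and lower bounds for that problem are studied in [13], [14]. Here the unknown is a block matrix, errors are measured in the operator norm, and the constraint is a robust LMI.

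***Contributions:***

1. We give a co-design whose link cost is within $O(\varepsilon^{-2})$ of every design that is certified with a given margin, of relative size $\varepsilon$, on model ellipsoids enlarged by a fixed factor $\rho>\pi/2$ (Prop. 2, the main result). It covers the hierarchical certificates of [1] and block-diagonal quadratic storage functions.
2. For $L_2$-gain design with state output, block-diagonal storage and injective nominal actuation, we replace the margin by a $1+\eta$ loss in the gain (Co. 1).
3. We prove that the order $\varepsilon^{-2}$ is optimal among randomized polynomial-time methods unless $\mathrm{NP}=\mathrm{RP}$ (Prop. 4).
4. We show that [1, Prop. 8] returns only the zero distributed gain when any subsystem is uncertain (Prop. 1). We also show that [1, Prop. 4], with a pure $\ell_1$ objective, can lose a factor of order $N$ (Prop. 3).

***Organization:*** Section II collects the tools and the setting. Section III proves the cost guarantee, Section IV proves the lower bounds, and Section V concludes.

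***Notations:*** We write $\mathbb N_N\triangleq\{1,\dots,N\}$ and $\mathcal H(A)\triangleq A+A^\top$. A block fixed by symmetry is $\star$, and $A_{i\bullet}$ is the $i$th block row of $A$. The Euclidean norm is $|\cdot|$. The operator, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Matrix inequalities refer to the semidefinite order.

A link from subsystem $j$ to subsystem $i$ has a given price $c_{ij}\ge0$. Let $\mathcal E\triangleq\{(i,j):c_{ij}>0\}$, and let $c_{\min}$ be the least positive price. The *cost* and the *size* of a block matrix $K$ are

$$
c(K)\triangleq\sum_{K_{ij}\ne0}c_{ij},\qquad
\kappa(K)\triangleq\max\Big\{\max_i\sum_{j:(i,j)\in\mathcal E}\|K_{ij}\|_F^2,\ \max_j\sum_{i:(i,j)\in\mathcal E}\|K_{ij}\|_F^2\Big\}^{1/2}.
$$

## II. Preliminaries

### A. Some Useful Lemmas

The first lemma is the real full-block case of the matrix cube theorem of Ben-Tal, Nemirovski and Roos [15]. We include a proof of the form we use.

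**Lemma 1.** *Let $F=F^\top$, and let $G_i\ne0$ and $H_i$ be finitely many matrices. Let $H$ stack the $H_i$, and consider the LMI in scalars $\lambda_i\geq0$*

$$
\begin{bmatrix}F-\sum_i\lambda_iG_i^\top G_i&H^\top\\ H&\operatorname{diag}(\lambda_iI)\end{bmatrix}\ge0. \tag{1}
$$

*If (1) is feasible, then $\xi^\top F\xi\ge2\sum_i|G_i\xi||H_i\xi|$ for all $\xi$. If $\xi^\top F\xi\ge\pi\sum_i|G_i\xi||H_i\xi|$ for all $\xi$, then (1) is feasible.*

*Proof.* For the first claim, evaluate (1) at $(\xi,(\eta_i)_i)$, where $\eta_i=-|G_i\xi|H_i\xi/|H_i\xi|$, or $\eta_i=0$ if $H_i\xi=0$.

For the second claim, we use that jointly Gaussian centered vectors $g,h$ satisfy

$$
\mathbb E|g||h|\ge\tfrac2\pi(\mathbb E|g|^2\,\mathbb E|h|^2)^{1/2}.
$$

To see this, normalize both second moments to one, and write $g_k=\sigma_k\gamma_k$ with $\sigma_k\geq0$ and standard normal $\gamma_k$. Cauchy–Schwarz gives $|g|\ge\sum_k\sigma_k^2|\gamma_k|$, and likewise for $h$. Standard normals with correlation $t$ satisfy $\mathbb E|\gamma\gamma'|=\frac2\pi(\sqrt{1-t^2}+t\arcsin t)\ge\frac2\pi$, which gives the inequality.

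Let $\mathcal C$ be the convex set of matrices that dominate $\sum_i(\lambda_iG_i^\top G_i+\lambda_i^{-1}H_i^\top H_i)$ for some $\lambda_i>0$. Suppose that $F$ is outside its closure. Separation gives $\Gamma\ge0$ such that, for $\xi\sim\mathcal N(0,\Gamma)$,

$$
\mathbb E\,\xi^\top F\xi<\inf_{M\in\mathcal C}\operatorname{tr}\Gamma M
=2\sum_i(\mathbb E|G_i\xi|^2\,\mathbb E|H_i\xi|^2)^{1/2}\le\pi\sum_i\mathbb E|G_i\xi||H_i\xi| .
$$

This contradicts the hypothesis, so $F$ is a limit of points of $\mathcal C$. Each of them satisfies (1) in place of $F$, and the multipliers are bounded because $G_i\ne0$. A convergent subsequence gives (1). ∎

The next two lemmas round a fractional topology. Entrywise sampling goes back to Achlioptas and McSherry [16], and Braverman et al. [17] analyze it through row and column variances, with a logarithmic loss. To avoid that loss, we combine an $\infty\to1$ estimate of the kind in [18] with Grothendieck factorization and a recursion on exceptional rows and columns, as in [19]. Algorithmic Kadison–Singer theorems [20] also give rounding without logarithms. We argue directly because we need matrix blocks and arbitrary prices.

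**Lemma 2.** *Let $\Omega=[\Omega_{ij}]$ have independent centered blocks. Suppose the numbers $\mathbb E\|\Omega_{ij}\|_F^2$ sum to at most $\sigma^2$ in each block row and each block column. For weights $a_i,b_j>0$ with $\sum_ia_i=\sum_jb_j=1$, define*

$$
\vartheta(\Omega)\triangleq\min\Big\{\sum_ia_i\alpha_i+\sum_jb_j\beta_j:
\begin{bmatrix}\operatorname{diag}(\alpha_iI)&\Omega\\ \star&\operatorname{diag}(\beta_jI)\end{bmatrix}\ge0\Big\}. \tag{2}
$$

*Then $\mathbb E\,\vartheta(\Omega)\le51\sigma$.*

*Proof.* First fix $\Omega$. Let $m_\infty(\Omega)$ be the maximum of $x^\top\Omega y$ over $|x_i|^2\le a_i$ and $|y_j|^2\le b_j$. Let $m_2(\Omega)$ be the maximum of $\mathbb E\,\xi^\top\Omega\eta$ over random vectors with $\mathbb E|\xi_i|^2\le a_i$ and $\mathbb E|\eta_j|^2\le b_j$. Problem (2) is strictly feasible, so semidefinite duality gives $\vartheta\le2m_2$.

We compare $m_2$ with $m_\infty$ by the classical truncation proof of Grothendieck's inequality. Only second moments matter, so a maximizer $(\xi,\eta)$ can be taken centered Gaussian. Let $\xi_i'$ be the projection of $\xi_i$ onto the ball of radius $\varrho_i=(27a_i/16)^{1/2}$. Define $\eta_j'$ in the same way using $b_j$.

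Since $(u-\varrho)_+\le u^2/(4\varrho)$ and $\mathbb E|\xi_i|^4\le3a_i^2$, we have $\mathbb E|\xi_i-\xi_i'|^2\le a_i/9$, and likewise for $\eta_j$. The identity

$$
\xi^\top\Omega\eta=\xi'^\top\Omega\eta'+(\xi-\xi')^\top\Omega\eta+\xi'^\top\Omega(\eta-\eta')
$$

gives $m_2\le\frac{27}{16}m_\infty+\frac23m_2$. Hence $\vartheta\le\frac{81}{8}m_\infty$.

Now let $\Lambda$ be the difference of two independent copies of $\Omega$, and let $g_{ij}$ be independent standard normals. Symmetrization and Jensen's inequality give

$$
\mathbb E\,m_\infty(\Omega)\le\sqrt{\pi/2}\;\mathbb E\,m_\infty([g_{ij}\Lambda_{ij}]).
$$

Given $\Lambda$, the mean-square increments of the process $\sum_{ij}g_{ij}x_i^\top\Lambda_{ij}y_j$ are at most those of

$$
\sqrt2\sum_{ij}\big(\sqrt{b_j}\,x_i^\top\Lambda_{ij}g'_{ij}+\sqrt{a_i}\,g''^\top_{ij}\Lambda_{ij}y_j\big),
$$

where $g'_{ij},g''_{ij}$ are independent standard Gaussian vectors. By the Sudakov–Fernique inequality, the expected suprema are ordered in the same way. Cauchy–Schwarz and Jensen's inequality then give

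$$
\mathbb E\,m_\infty([g_{ij}\Lambda_{ij}])\le\sqrt2\Big(\sum_{ij}b_j\mathbb E\|\Lambda_{ij}\|_F^2\Big)^{1/2}+\sqrt2\Big(\sum_{ij}a_i\mathbb E\|\Lambda_{ij}\|_F^2\Big)^{1/2}\le4\sigma .
$$

Finally, $\frac{81}{8}\cdot4\sqrt{\pi/2}<51$. ∎

**Lemma 3.** *Let $\delta>0$. Suppose a block matrix $K$ and scalars $\zeta_{ij},\tau_{ij}\ge0$, $(i,j)\in\mathcal E$, satisfy*

$$
\|K_{ij}\|_F^2\le\zeta_{ij}\tau_{ij},\qquad \sum_j\tau_{ij}\le\delta^2\ \ \forall i,\qquad\sum_i\tau_{ij}\le\delta^2\ \ \forall j. \tag{3}
$$

*A randomized algorithm with polynomial expected running time always returns $K'$ with*

$$
\|K'-K\|\le\delta,\qquad c(K')\le C_0\sum_{\mathcal E}c_{ij}\zeta_{ij},\qquad C_0\triangleq4\times10^7 .
$$

*Proof.* Let $\mathcal E_0$ consist of the positions in $\mathcal E$ with $K_{ij}\neq0$. Blocks outside $\mathcal E_0$ are copied to $K'$. In round $k=0,1,\dots$, let $\mathcal E_k\neq\emptyset$ be the set of pending positions, and put

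$$
J_k\triangleq\sum_{\mathcal E_k}c_{ij}\zeta_{ij},\qquad t_k\triangleq2560^2\,4^k,\qquad\sigma_k\triangleq\delta/\sqrt{t_k}.
$$

Let $a_i$ and $b_j$ be the shares of $J_k$ in row $i$ and column $j$. Omit rows and columns with no pending position.

Select each pending position independently with probability $q_{ij}=\min\{1,t_k\zeta_{ij}\}$, and let $\chi_{ij}$ indicate its selection. Put $\Omega_{ij}=(\chi_{ij}/q_{ij}-1)K_{ij}$ on $\mathcal E_k$, and zero elsewhere. Then $\mathbb E\|\Omega_{ij}\|_F^2\le\tau_{ij}/t_k$, so Lm. 2 applies with $\sigma_k$.

By Markov's inequality, with probability at least $1/3$ the selected positions cost at most $3t_kJ_k$ and $\vartheta(\Omega)\le153\sigma_k$. We solve (2) to accuracy $7\sigma_k$. We resample until the cost bound holds and we have a feasible $(\alpha,\beta)$ of value at most $160\sigma_k$.

Call a row or column *good* if its $\alpha_i$ or $\beta_j$ is at most $1280\sigma_k=2^{-k-1}\delta$. At pending positions whose row and column are both good, set $K'_{ij}=\chi_{ij}K_{ij}/q_{ij}$. The error made in this round is the restriction of $\Omega$ to the good rows and columns. By the corresponding principal submatrix in (2), its norm is at most $2^{-k-1}\delta$.

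The other rows and columns have total weight at most $160/1280$. The positions that remain pending therefore satisfy $J_{k+1}\le J_k/8$. In particular, there are at most $|\mathcal E_0|$ rounds. The errors sum to at most $\delta$, and the cost is at most $\sum_k3t_k8^{-k}J_0=6\cdot2560^2J_0\le C_0J_0$. ∎

**Remark 1.** If $K$ has $n$ scalar rows and columns in total, $C_0$ can be replaced by $15\ln(4n)$, which is smaller at practical sizes. First delete the priced blocks with $\|K_{ij}\|_F>4\delta\zeta_{ij}$. Their norms sum to at most $\delta/4$ in each row and column, so the error is at most $\delta/4$. Sample the others once, with $t=\frac{64}9\ln(4n)$. The centered summands have norm at most $4\delta/t$ and variance parameter at most $\delta^2/t$. By the matrix Bernstein inequality [17, Thm. 2.1], the sampling error exceeds $3\delta/4$ with probability at most $ne^{-9t/64}=1/4$. The cost exceeds $2tJ_0$ with probability at most $1/2$. Repeat until neither event occurs.

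### B. Networked Systems and Their Data

For $i\in\mathbb N_N$, consider the subsystems

$$
x_i(t+1)=A_ix_i(t)+B_iu_i(t)+w_i(t),\qquad y_i(t)=C_ix_i(t). \tag{4}
$$

Signals without an index are stacked, and $A,B,C$ are block diagonal. The input is $u=\Phi y+D\bar u$. Here $\bar u$ is the control, $\Phi$ is a known physical coupling, and $D=\operatorname{diag}(D_i)$ is known. The propositions of [1] have $\Phi=0$ and $D=I$. General $\Phi$ and $D$ cover the prescribed rows of the gain in its microgrid application.

Each subsystem provides data matrices with $\bar X_i=A_iX_i+B_iU_i+W_i$ and $Y_i=C_iX_i$, where $W_i$ is unknown. We use the data assumptions of [1, As. 4 and 5].

**Assumption 1.** The matrix $[X_i^\top\ U_i^\top]^\top$ has full row rank. Moreover, $[I\ \ W_i]Q_{wi}[I\ \ W_i]^\top\ge0$ for a known symmetric $Q_{wi}$ with $Q_{wi}^{22}<0$.

The data then determine $C_i$. A model $\Theta_i=[A_i\ B_i]$ is consistent with them exactly when $[I\ \ \Theta_i]\bar Q_i[I\ \ \Theta_i]^\top\ge0$, where

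$$
\bar Q_i\triangleq\begin{bmatrix}I&\bar X_i\\0&-X_i\\0&-U_i\end{bmatrix}Q_{wi}\begin{bmatrix}I&\bar X_i\\0&-X_i\\0&-U_i\end{bmatrix}^\top .
$$

Partition $\bar Q_i$ according to $[I\ \ \Theta_i]$. Then $\bar Q_i^{22}<0$, and we define

$$
\hat\Theta_i=[\hat A_i\ \hat B_i]\triangleq-\bar Q_i^{12}(\bar Q_i^{22})^{-1},\qquad
\Xi_i\triangleq\bar Q_i^{11}+\hat\Theta_i\bar Q_i^{21},\qquad S_i\triangleq(-\bar Q_i^{22})^{-1/2}.
$$

Completing the square, as in [8], turns consistency into $(\Theta_i-\hat\Theta_i)S_i^{-2}(\Theta_i-\hat\Theta_i)^\top\le\Xi_i$. The true model is consistent, so $\Xi_i\ge0$. The consistent networks thus form the set $\Psi(1)$, where

$$
\Psi(\rho)\triangleq\big\{(\hat\Theta_i+\Xi_i^{1/2}\Delta_iS_i)_{i\in\mathbb N_N}:\ \|\Delta_i\|\le\rho\big\}. \tag{5}
$$

In the model-based case every $\Xi_i$ is zero, and $\rho$ plays no role.

### C. Dissipativity Certificates

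For a symmetric matrix $\mathcal Y=[\mathcal Y^{kl}]_{k,l\in\mathbb N_2}$, let $s_{\mathcal Y}(w,y)$ be its quadratic form at $(w,y)$. A system is *$\mathcal Y$-dissipative* if some positive definite storage function $\mathcal V$ satisfies $\mathcal V(x(t+1))-\mathcal V(x(t))\le s_{\mathcal Y}(w(t),y(t))$ along all trajectories. As in [1], we require the following.

**Assumption 2.** The specification satisfies $\mathcal Y^{22}<0$.

A *design* is a pair $(v,\bar K)$ of certificate variables and a transformed gain. We treat two formats.

*Hierarchical format* [1]. Here $\bar u_i=K_ix_i+\sum_jK_{ij}y_j$. The local gains $K_i$ are given. For every consistent model, they make $x_i(t+1)=(A_i+B_iD_iK_i)x_i(t)+\tilde u_i(t)$ $\mathcal X_i$-dissipative from $\tilde u_i$ to $y_i$, with $\mathcal X_i^{11}>0$. The variables are $v=(p_i)_i$, with $p_i>0$, and $\bar K_{ij}=p_iK_{ij}$. Put $\mathcal X^{kl}=\operatorname{diag}(\mathcal X_i^{kl})$, $\mathcal X_p^{kl}=\operatorname{diag}(p_i\mathcal X_i^{kl})$, $L=\operatorname{diag}(p_iI)\Phi+D\bar K$ and

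$$
F\triangleq\begin{bmatrix}\mathcal X_p^{11}&0&\mathcal X^{11}BL&\mathcal X_p^{11}\\ \star&-\mathcal Y^{22}&-\mathcal Y^{22}&0\\ \star&\star&-\mathcal H(\mathcal X^{21}BL)-\mathcal X_p^{22}&\mathcal Y^{21}-\mathcal X_p^{21}\\ \star&\star&\star&\mathcal Y^{11}\end{bmatrix}.
$$

By a Schur complement, $F\ge0$ holds exactly when, for all $w$ and $y$,

$$
\sum_ip_i\,s_{\mathcal X_i}(\tilde u_i,y_i)\le s_{\mathcal Y}(w,y),\qquad\tilde u=B(\Phi+DK)y+w. \tag{6}
$$

For a consistent model, the $p$-weighted sum of the local storage functions is then a storage function for the network.

*Joint format.* Here $\bar u=Kx$, so the local gains are designed too. The variables are $v=P=\operatorname{diag}(P_i)>0$ and $\bar K=KP$. Put $L=\Phi CP+D\bar K$ and

$$
F\triangleq\begin{bmatrix}P&0&AP+BL&I\\ \star&(-\mathcal Y^{22})^{-1}&CP&0\\ \star&\star&P&PC^\top\mathcal Y^{21}\\ \star&\star&\star&\mathcal Y^{11}\end{bmatrix}.
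$$

A Schur complement and the substitution $x=P\xi$ show that $F\ge0$ holds exactly when $x^\top P^{-1}x$ is a storage function.

In both formats $c(K)=c(\bar K)$, and

$$
F(v,\bar K,\Theta)=F_0(v)+\sum_i\mathcal H\big(E_{i\bullet}^\top\Theta_iZ_iV\big),\qquad V\triangleq[0\ \ 0\ \ I\ \ 0], \tag{7}
$$

where $F_0$ is affine and

$$
\begin{aligned}
&\text{hierarchical:}&&E=[\mathcal X^{11}\ \ 0\ \ {-\mathcal X^{12}}\ \ 0],&&Z_i=[0\ \ L_{i\bullet}^\top]^\top,\\
&\text{joint:}&&E=[I\ \ 0\ \ 0\ \ 0],&&Z_i=[P_{i\bullet}^\top\ \ L_{i\bullet}^\top]^\top .
\end{aligned}
$$

**Definition 1.** A design is *$\rho$-certified with margin $r$* if $F(v,\bar K+\Upsilon,\Theta)\ge0$ for all $\Theta\in\Psi(\rho)$ and all matrices $\Upsilon$ with $\|\Upsilon\|\le r$. Its *relative margin* is then $r/\kappa(\bar K)$. When no margin is mentioned, $r=0$.

A $1$-certified design makes the network $\mathcal Y$-dissipative for every consistent model. This is the conclusion of [1, Prop. 8].

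## III. Data-Driven Co-Design of Networked Systems

### A. The Existing Co-Design

We first show why the constraint of [1, Prop. 8] must be replaced along with its objective.

**Proposition 1.** *Under As. 1, if $\Xi_i\ne0$ for some $i$, then every feasible point of the LMI problem in [1, Prop. 8] has $\bar K=0$.*

*Proof.* The matrix required there to be positive semidefinite has the principal submatrix

$$
\begin{bmatrix}-\tilde R_{22}&-\tilde R_{12}^\top\\-\tilde R_{12}&-\lambda\,\Pi\operatorname{diag}(\bar Q_i)\Pi^\top\end{bmatrix}.
$$

Here $\lambda\ge0$, $\Pi$ is a permutation matrix, and $\bar K$ is a block of $\tilde R_{12}$. The matrix $[I\ \ \hat\Theta_i]\bar Q_i[I\ \ \hat\Theta_i]^\top=\Xi_i$ is nonzero and positive semidefinite, so $\bar Q_i$ has a positive eigenvalue. This forces $\lambda=0$. The lower right block is then zero, which forces $\tilde R_{12}=0$. ∎

### B. Co-Design with a Cost Guarantee

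Fix $\delta>0$, the gain error reserved for rounding. Put $\hat F\triangleq F(v,\bar K,\hat\Theta)$. For $i\in\mathbb N_N$, put

$$
G_i\triangleq\Xi_i^{1/2}E_{i\bullet},\qquad H_i\triangleq S_iZ_iV,\qquad T_i\triangleq S_i\begin{bmatrix}0\\D_i\end{bmatrix}.
$$

Let $G_0$ stack $D^\top\hat B^\top E,\ \|T_1\|G_1,\dots,\|T_N\|G_N$, and let $H_0\triangleq\sqrt2\,\delta V$. The $G_i$ are constant, while $\hat F$ and the $H_i$ are affine in $(v,\bar K)$. We solve

$$
\begin{aligned}
\min_{v,\bar K,\lambda,\zeta,\tau}\quad&J\triangleq\sum_{\mathcal E}c_{ij}\zeta_{ij}\\
\text{Sub. to:}\quad&v>0,\quad\lambda,\zeta,\tau\ge0,\quad\text{(3) for }\bar K,\\
&\text{(1) for }\hat F\text{ and the pairs }(G_i,H_i),\ 0\le i\le N,\ G_i\ne0 .
\end{aligned}\tag{8}
$$

The constraints (3) are rotated second-order cones and linear inequalities. Hence (8) is an LMI problem of polynomial size.

**Proposition 2 (Main result).** *Under As. 1 and 2, the following hold in either format. For $\rho>\pi/2$, write $\theta_\rho\triangleq\frac1\pi-\frac1{2\rho}$.*

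*(a) Applied to any feasible point of (8), Lm. 3 returns $\bar K'$ such that $(v,\bar K')$ is $1$-certified and $c(\bar K')\le C_0J$.*

*(b) If $(v^*,\bar K^*)$ is $\rho$-certified with margin $r$ and $\delta\le\theta_\rho r$, then it extends to a feasible point of (8) with $J=(\kappa(\bar K^*)/\delta)^2c(\bar K^*)$.*

*(c) Given $r>0$, take $\delta=\theta_\rho r$. Round any feasible point of (8) whose value is within $c_{\min}/(2C_0)$ of the infimum. Then*

$$
c(\bar K')\le\frac{2C_0}{\theta_\rho^2\,\varepsilon^2}\;c(\bar K^*) \tag{9}
$$

*for every $\varepsilon>0$ and every design $(v^*,\bar K^*)$ of that format which is $\rho$-certified with margin $r\ge\varepsilon\kappa(\bar K^*)$.*

For doubled ellipsoids we have $\theta_2>1/15$. The factor in (9) does not depend on $N$, the subsystem dimensions or the prices.

*Proof.* Let $\Theta$ be given by $(\Delta_i)_i$ in (5). Fix $\xi$ and $\Upsilon$, and put $\eta=\Upsilon V\xi$ and $f=\xi^\top\hat F\xi$. By (7),

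$$
\begin{aligned}
\xi^\top F(v,\bar K+\Upsilon,\Theta)\xi={}&f+2\sum_{i\ge1}(G_i\xi)^\top\Delta_iH_i\xi\\
&+2(D^\top\hat B^\top E\xi)^\top\eta+2\sum_{i\ge1}(G_i\xi)^\top\Delta_iT_i\eta_i .
\end{aligned}\tag{10}
$$

Put $a=|D^\top\hat B^\top E\xi|$ and $b=(\sum_{i\geq1}\|T_i\|^2|G_i\xi|^2)^{1/2}$. Then $a^2+b^2=|G_0\xi|^2$.

(a) Suppose $\|\Delta_i\|\le1$ and $\|\Upsilon\|\le\delta$. The second line of (10) has absolute value at most

$$
2(a+b)\delta|V\xi|\le2|G_0\xi||H_0\xi|.
$$

Thus (10) is at least $f-2\sum_{i\ge0}|G_i\xi||H_i\xi|$, which is nonnegative by Lm. 1. So every feasible point is $1$-certified with margin $\delta$. Lemma 3 changes $\bar K$ by at most $\delta$ and gives the cost bound.

(b) For the design $(v^*,\bar K^*)$, expression (10) is nonnegative whenever $\|\Delta_i\|\le\rho$ and $\|\Upsilon\|\le r$. The vector $\eta$ ranges over the whole ball of radius $r|V\xi|$. We use three choices.

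- Take $\Upsilon=0$ and minimize over the $\Delta_i$. This gives $f\ge2\rho\sum_{i\ge1}|G_i\xi||H_i\xi|$.
- Take all $\Delta_i=0$ and minimize over $\eta$. This gives $f\ge2ra|V\xi|$.
- Average (10) at $(\Delta,\Upsilon)$ and $(-\Delta,-\Upsilon)$, which leaves only $f$ and the last sum. Minimize over $\|\Delta_i\|\le1$ and over $\eta$. This gives $f\ge2rb|V\xi|$.

The last two bounds imply $f\ge\sqrt2\,r|G_0\xi||V\xi|=(r/\delta)|G_0\xi||H_0\xi|$. Therefore

$$
\pi\sum_{i\ge0}|G_i\xi||H_i\xi|\le\Big(\frac\pi{2\rho}+\frac{\pi\delta}r\Big)f\le f ,
$$

and Lm. 1 supplies the multipliers $\lambda_i$.

At priced positions with $\bar K^*_{ij}\ne0$, set $\zeta_{ij}=\kappa(\bar K^*)^2/\delta^2$ and $\tau_{ij}=\|\bar K_{ij}^*\|_F^2/\zeta_{ij}$. Set both to zero elsewhere. Then (3) holds by the definition of $\kappa$, and $J$ has the stated value.

(c) By (a) and (b),

$$
c(\bar K')\le C_0\theta_\rho^{-2}\varepsilon^{-2}c(\bar K^*)+c_{\min}/2 .
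$$

Either $c(\bar K')=0$ or $c_{\min}\le c(\bar K')$. In both cases (9) follows. ∎

**Remark 2.** Set $\delta=0$ and omit (3). The same proof shows that the remaining LMI holds for every $(\pi/2)$-certified design, and only for $1$-certified designs. In the model-based setting of [1], this LMI is exactly the constraint of [1, Prop. 4].

**Remark 3.** If $r$ is not known, one can solve (8) on a dyadic grid of values of $\delta$ and keep the cheapest output. This loses a factor of at most four in (9) against every design for which $\theta_\rho r$ lies in the range of the grid.

### C. Comparison with Designs That Have No Margin

Slack in the specification creates a margin. For the $L_2$ gain, this gives a comparison with designs on which no margin is imposed.

**Corollary 1.** *Consider the joint format under As. 1, with $C=I$, $c_{ii}=0$ and subsystem state dimensions at most $d$. Suppose $|\hat B_iD_iu|\ge\underline b|u|$ for all $i$ and $u$, where $\underline b>0$. Suppose also that $\|B_iD_i\|\le\bar b$ on $\Psi(2)$. Assume that a $2$-certified design exists for $\mathcal Y=\operatorname{diag}(\gamma^2I,-I)$, and let $\mathrm{OPT}(\gamma)$ be the least cost of such a design.*

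*For $\eta\in(0,1]$, apply Prop. 2(c) with gain $(1+\eta)\gamma$, $\rho=2$ and $r=\eta/(4\bar b\gamma^3)$. The resulting network has $L_2$ gain at most $(1+\eta)\gamma$ for every consistent model, and its cost is at most*

$$
7200\,C_0\,d\,(\bar b/\underline b)^2(1+\|\hat B\Phi\|)^2\,\frac{\gamma^6}{\eta^2}\;\mathrm{OPT}(\gamma).
$$

*Proof.* Let $(P,\bar K^*)$ attain $\mathrm{OPT}(\gamma)$. Setting $w=0$, and then $x=0$, in its dissipation inequality gives $I\le P^{-1}\le\gamma^2I$. Put $\omega=\eta/(1+\eta)$. The design $((1-\omega)P,(1-\omega)\bar K^*)$ has the same feedback gain $K$.

Perturbing its transformed gain by $\|\Upsilon\|\le r$ amounts to adding a vector $e$ to $w$. Since $\omega(1-\omega)\ge\eta/4$,

$$
|e|\le\frac{\bar br\gamma^2}{1-\omega}|x|\le\frac\omega\gamma|x|,\qquad\text{so}\qquad
\gamma^2|w+e|^2-|x|^2\le\frac{\gamma^2|w|^2}{1-\omega}-(1-\omega)|x|^2 .
$$

Divide the dissipation inequality by $1-\omega$. This shows that the scaled design is $2$-certified with margin $r$ for the gain $(1+\eta)\gamma$.

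For the nominal closed-loop matrix $A_c$, dissipation gives $\|P^{-1/2}A_cP^{1/2}\|\le1$, so $\|A_cP\|\le1$. Hence $\|\hat AP+\hat BD\bar K^*\|\le1+\|\hat B\Phi\|$. The off-diagonal blocks of this matrix are $\hat B_iD_i\bar K_{ij}^*$, and each of its block rows and columns has rank at most $d$. Thus $\kappa(\bar K^*)\le\sqrt d\,(1+\|\hat B\Phi\|)/\underline b$. Substituting in (9) completes the proof. ∎

**Remark 4.** Slack also gives a margin in the hierarchical format. Let a design be $\rho$-certified for $\mathcal Y$, with $\|B_iD_i\|\le\bar b$ on $\Psi(\rho)$. For $\eta\in(0,1]$, a gain error of norm at most $r=\eta\min_ip_i/(3\bar b)$ shifts $w$ in (6) by at most $\eta|y|/3$. The design therefore has margin $r$ for $\mathcal Y+\eta\|\mathcal Y\|I$, provided this matrix satisfies As. 2.

## IV. Limits of Topology Co-Design

### A. A Sender–Receiver Network

Both lower bounds use scalar subsystems with $A_i=0$, $C_i=1$, $\Phi=0$ and $D=I$. *Senders* have $B_i=0$ and *receivers* have $B_i=1$; we index their signals by $S$ and $R$. Links between distinct subsystems have unit price.

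The disturbance-free experiment $x_i(0)=1$, $u_i(0)=0$, $u_i(1)=1$ satisfies As. 1 with $Q_{wi}=\operatorname{diag}(0,-I)$. It gives $\Xi_i=0$, so we omit $\rho$. In the hierarchical format we take $K_i=0$ and $\mathcal X_i=\operatorname{diag}(1,-1)$.

Given $K_0$ and $R>0$, choose $\beta\ge2+2\|K_0\|^2+2\|R\|$ and set

$$
s_{\mathcal Y}=2|w_R+K_0x_S|^2-|x_R|^2+\beta(|w_S|^2-|x_S|^2)+2x_S^\top Rx_S .
$$

Assumption 2 holds. In both formats, with $P_i=1/p_i$ in the joint one, the certificate says

$$
\sum_ip_i(\tilde u_i^2-x_i^2)\le s_{\mathcal Y}\quad\text{for all }x,w,\qquad\tilde u=BKx+w. \tag{11}
$$

Let $K_{RS}$ be the block of $K$ from senders to receivers, and put $M\triangleq K_{RS}-K_0$.

**Lemma 4.** *(i) If $u=Kx$ makes the network $\mathcal Y$-dissipative with any storage function, then $M^\top M\le R$.*

*(ii) If $K$ vanishes outside $K_{RS}$ and $M^\top M\le R$, then (11) holds with $p_i=1$ for receivers and $p_i=\beta$ for senders.*

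*(iii) Suppose $K$ vanishes outside $K_{RS}$, $8M^\top M\le R$, $8r_0^2I\le R$ and $0<r_0\le1/5$. Then $K$ has a certified design with margin $r_0$ in the hierarchical format and $r_0/\beta$ in the joint format. In both, the relative margin is at least $3r_0/(4\kappa(K))$.*

*Proof.* (i) Start from $x(0)=0$. Apply $w_S(0)=\xi$ and $w_R(1)=(M-K_0)\xi$, with all other disturbances zero. Then $x_S(1)=\xi$, $x_R(1)=0$, $x_S(2)=0$ and $x_R(2)=2M\xi$. The supplies at times $0,1,2$ sum to $2\xi^\top R\xi-2|M\xi|^2$, which must be nonnegative.

(ii) Put $w'=w_R+K_0x_S$. Then $\tilde u_S=w_S$ and $\tilde u_R=Mx_S+w'$. Hence $|\tilde u_R|^2\le2x_S^\top Rx_S+2|w'|^2$, which gives (11).

(iii) Take $p_i=4/3$ for receivers and $p_i=\beta$ for senders. In either format, an error in $\bar K$ within the stated margin changes $K$ by at most $r_0$ in norm. Then $\tilde u_R=e+w'$ with $|e|\le|Mx_S|+r_0|x|$, and

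$$
\tfrac43|e+w'|^2\le4|e|^2+2|w'|^2\le2x_S^\top Rx_S+\tfrac13|x_R|^2+2|w'|^2 .
$$

This gives (11). Finally, $\bar K=\frac43K$ in the hierarchical format and $\bar K=K/\beta$ in the joint format. ∎

### B. The $\ell_1$ Objective

**Proposition 3.** *For every even $N\ge6$, there is a network of known scalar subsystems and a fixed $\mathcal Y$ with the following property. Every minimizer of $\|\bar K\|_1$ under the constraints of [1, Prop. 4] uses at least $N^2/4$ links, whereas Prop. 2(c), with $\rho=2$ and $r=1/5$, returns $O(N)$ links.*

*Proof.* Take $n=N/2$ senders and $n$ receivers. Let $\mathbf 1$ be the all-ones vector, and put $O=\frac2n\mathbf 1\mathbf 1^\top-I$, $K_0=2O$ and $R=I$.

The matrix $O$ is orthogonal and has no zero entries. Its sign pattern is $\Sigma=\mathbf 1\mathbf 1^\top-2I$. We have $\Sigma=OT$, where $T>0$ has eigenvalues $n-2$ and $2$. Thus $\|O\|_1=\operatorname{tr}T$. By Lm. 4(ii), $K_{RS}=O$ is feasible with objective value $\operatorname{tr}T$.

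At any feasible point, (11) with $w=0$ gives $p_i\ge1$ for each receiver, and Lm. 4(i) gives $\|M\|\le1$. Hence

$$
\|\bar K\|_1\ge\operatorname{tr}(\Sigma^\top K_{RS})=2\operatorname{tr}T+\operatorname{tr}(TO^\top M)\ge\operatorname{tr}T .
$$

Since $T>0$, equality forces $O^\top M=-I$. So every minimizer has $K_{RS}=O$, which has $n^2$ links.

Now apply Lm. 3 to $\frac4n\mathbf 1\mathbf 1^\top$, with unit prices, $\delta=\frac13$, $\tau_{ij}=\frac1{9n}$ and $\zeta_{ij}=\frac{144}n$. Subtracting $2I$ from the output gives a block $K_{RS}$ with $O(n)$ nonzero entries and $\|M\|\le1/3$. Its size is at most $7/3$. By Lm. 4(iii), it has margin $1/5$ and relative margin at least $9/140$. The claim follows from (9). ∎

### C. Optimality of the Order $\varepsilon^{-2}$

We reduce from Smooth Label Cover. An instance consists of a regular graph with vertex set $\mathcal U$ and maps $\pi_{eu}:\mathbb N_q\to\mathbb N_{q'}$, one for each edge $e$ and endpoint $u$. A labeling $\ell:\mathcal U\to\mathbb N_q$ satisfies $e=\{u,u'\}$ if $\pi_{eu}(\ell(u))=\pi_{eu'}(\ell(u'))$.

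**Lemma 5** ([21], as stated in [22, Thm. 2.1]). *For all $\sigma_0,\sigma_1>0$, there are integers $q,q'$, and an integer $t$ depending only on $\sigma_0$, for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a $\sigma_0$ fraction. The instances have these properties:*

1. *For every vertex $u$ and labels $a\ne a'$, at most a $\sigma_1$ fraction of the edges at $u$ have $\pi_{eu}(a)=\pi_{eu}(a')$.*
2. *Every fiber of every $\pi_{eu}$ has at most $t$ elements.*
3. *Any $\alpha$ fraction of the vertices spans at least an $\alpha^2/2$ fraction of the edges.*

The subspace and the decoding step in the next proof follow [21], [22]. We compose them with a biased product space, which converts a gap in satisfiability into a gap in the number of links.

**Proposition 4.** *Fix $0<\varepsilon\le1/88$ and either format. The input is a network of scalar subsystems with disturbance-free data and unit link prices, a rational $\mathcal Y$ satisfying As. 2 (not necessarily block diagonal), a rational $r>0$ and an integer $k$. It is NP-hard to distinguish the following cases.*

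- *Yes: some design with $k$ links is certified with margin $r\ge\varepsilon\kappa(\bar K)$.*
- *No: every static linear state feedback that makes the network $\mathcal Y$-dissipative, with any storage function, uses more than $8\times10^{-6}\,\varepsilon^{-2}k$ links.*

*Proof.* Put $m=\lfloor(62\varepsilon)^{-2}\rfloor\ge2$, $\mu=1/m$ and $\nu=\mu/16$. In Lm. 5, take $\sigma_0=2^{-22}\nu^4$, which fixes $t$. Then put $\Lambda=1024t^2/\nu^2$ and take $\sigma_1=1/(64\Lambda^2)$.

*Construction.* Let $\mathcal W$ be the space of families $b=(b_u)_{u\in\mathcal U}$, $b_u\in\mathbb R^q$, such that

$$
\sum_{a\in\pi_{eu}^{-1}(j)}b_u(a)=\sum_{a\in\pi_{eu'}^{-1}(j)}b_{u'}(a)\qquad\text{for all }e=\{u,u'\},\ j\in\mathbb N_{q'}. \tag{12}
$$

Use one receiver and $n=|\mathcal U|m^q$ senders, indexed by $(u,\omega)\in\mathcal U\times(\mathbb N_m)^q$. For $b\in\mathcal W$, define $f_b\in\mathbb R^n$ by

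$$
f_b(u,\omega)=\sum_ab_u(a)\big(1_{\{\omega_a=1\}}-\mu\big).
$$

Then $|f_b|^2=\mu(1-\mu)n\cdot\operatorname{avg}_u|b_u|^2$. Let $\Pi$ be the orthogonal projector onto $\{f_b:b\in\mathcal W\}$. With $h=1/n$, set

$$
K_0=h\mu\mathbf 1^\top,\qquad R=h^2\Big(8\mu n\,\Pi+\frac{\mu^2n}{64}(I-\Pi)\Big),\qquad r_0=\frac{h\mu\lfloor\sqrt n\rfloor}{23},\qquad k=\mu n .
$$

Take $\beta$ rational, and let $r$ be the margin in Lm. 4(iii). All these data are rational and computable in polynomial time.

*Yes case.* Let $\ell$ satisfy all edges, and let $b_u$ be the unit vector of $\ell(u)$. Then $b\in\mathcal W$. The gain $K_{RS}=K_0+hf_b^\top$ has entries $h\,1_{\{\omega_{\ell(u)}=1\}}$. It has $k$ links and size $h\sqrt{\mu n}$.

Since $|f_b|^2\le\mu n$, we have $8M^\top M\le R$. Also $8r_0^2I\le R$ and $r_0\le1/5$. By Lm. 4(iii), the relative margin is at least $3\sqrt\mu/184\ge\sqrt\mu/62\ge\varepsilon$.

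*No case.* Let $K$ make the network dissipative. By Lm. 4(i), $MR^{-1}M^\top\le1$. Therefore

$$
K_{RS}^\top/h=\mu\mathbf 1+f_b+g,\qquad b\in\mathcal W,\qquad|f_b|^2\le8\mu n,\qquad|g|^2\le\mu^2n/64. \tag{13}
$$

It follows that $\operatorname{avg}_u|b_u|^2\le16$. So at least three quarters of the vertices have $|b_u|\le8$. Call such a vertex *peaked* if also $\max_a|b_u(a)|\ge\nu$. We claim that fewer than a quarter of all vertices are peaked.

Suppose otherwise. For peaked $u$, define

$$
I_u=\{a:|b_u(a)|\ge\nu/2\},\qquad I_u'=\{a:|b_u(a)|\ge\nu/(4t)\}.
$$

Then $1\le|I_u|\le256/\nu^2$ and $|I_u'|\le\Lambda$. By property 3, at least $1/32$ of the edges join two peaked vertices. By property 1, at most a $\sigma_1\Lambda^2=1/64$ fraction of the edges have a peaked endpoint $u$ at which $\pi_{eu}$ is not injective on $I_u'$. So at least $1/64$ of the edges have two peaked endpoints with both maps injective on these sets.

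Take such an edge $e=\{u,u'\}$ and a label $a$ with $|b_u(a)|\ge\nu$. Put $j=\pi_{eu}(a)$. On each side of (12), the labels outside $I_u'$, respectively $I_{u'}'$, contribute at most $\nu/4$ in absolute value, by property 2. The left side therefore has absolute value at least $3\nu/4$. The right side contains at most one label of $I'_{u'}$, so it must contain a label of $I_{u'}$.

Label each peaked vertex $u$ independently and uniformly from $I_u$. The expected fraction of satisfied edges is at least $\frac1{64}(\nu^2/256)^2=\sigma_0$. This contradicts the No case and proves the claim.

Thus at least half of the vertices have $\max_a|b_u(a)|<\nu$. Fix one of them and let $\omega$ be uniform. Then $f_b(u,\omega)$ is a sum of independent centered terms, each bounded by $\nu$. Let $\sigma^2$ be its variance.

- If $\sigma\le\mu/4$, Chebyshev's inequality gives $\Pr[f_b\ge-\mu/2]\ge3/4$.
- If $\sigma>\mu/4$, we use the Berry–Esseen theorem [23]. It bounds the Kolmogorov distance from $\mathcal N(0,\sigma^2)$ by $\sigma^{-3}$ times the sum of the third absolute moments. This is at most $\nu/\sigma<1/4$, so $\Pr[f_b\ge0]\ge1/4$.

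Consequently, at least $n/8$ entries of $\mu\mathbf 1+f_b$ are at least $\mu/2$. By (13), $g$ can cancel at most $(\mu^2n/64)/(\mu/2)^2=n/16$ of them. The number of links is therefore at least

$$
\frac n{16}=\frac{mk}{16}\ge\frac{k}{32\cdot62^2\,\varepsilon^2}>8\times10^{-6}\,\varepsilon^{-2}k .\qquad∎
$$

**Remark 5.** The No case uses only $M^\top M\le R$, which can be checked in polynomial time. So, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time method can replace the factor in (9) by $8\times10^{-6}\varepsilon^{-2}$. Letting $\varepsilon$ be small also shows that, without a margin or slack in the specification, no constant factor is achievable.

## V. Conclusion

Under the data assumptions of [1], one LMI problem and a rounding step give a robustly dissipative network with a guaranteed link cost. The cost is within $O(\varepsilon^{-2})$ of every design of the same format that has the given margin, of relative size $\varepsilon$, on enlarged model ellipsoids. This order is optimal unless $\mathrm{NP}=\mathrm{RP}$.

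The absolute constants in the upper and lower bounds are far apart. We do not claim that the enlargement factor $\pi/2$, or the dependence on $\gamma$ and $\eta$ in Co. 1, is optimal. A comparison with dynamic controllers, or with designs that need non-separable storage functions, remains open.
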